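# A de Boor–Shadrin Theorem for Fused B-Spline Estimators in Time-Varying Coefficient Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Changepoints in longitudinal trajectories can be sought by expanding each coefficient curve in B-splines and fusing adjacent spline coefficients. Bias and robustness arguments for such estimators presuppose that a uniformly small change in the data produces a uniformly small change in the fit. This article asks whether that is true. For a single curve it is, with a constant that depends only on the spline order, for arbitrary knots and arbitrary convex penalties on adjacent differences. The underlying result extends Shadrin's solution of de Boor's conjecture from spline spaces to all spans of sums of consecutive B-splines. Its proof does not assume Shadrin's theorem and contains a short proof of it. For a fixed number of correlated covariates, each with its own changepoints, we prove stability on quasi-uniform knots. The constant must, however, grow at least exponentially with the number of covariates, even for designs arbitrarily close to orthogonal. With $M$ basis functions, of the order of $\log M$ covariates can already amplify a perturbation by a power of $M$.

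## 1 Introduction

Time-varying coefficient models describe how covariate effects evolve during follow-up (Hastie and Tibshirani, 1993). A common approach expands the coefficient curves in B-splines and penalizes differences of adjacent coefficients, quadratically (Eilers and Marx, 1996) or in absolute value (Tibshirani et al., 2005; Segal et al., 2018). The Adaptive Joint Learning (AJL) method of Chen and Ran (2026) applies a weighted fused lasso to the cubic B-spline coefficients of the intercept and, after screening, to those of each retained slope.

Chen and Ran argue that undersmoothing makes approximation bias negligible at each time point, and that local support limits the effect of outliers. Both arguments presuppose that the fit does not amplify small perturbations. Convexity guarantees this in $L^2$, but passing to the supremum norm costs a factor $\sqrt M$. We therefore ask: *is the fused spline fit Lipschitz in the supremum norm, uniformly in the knots and the fusion weights?*

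Without a penalty, this is the conjecture of de Boor (1973), proved by Shadrin (2001) and again, more briefly, by von Golitschek (2014). Huang (2003) used bounds of this kind to control pointwise bias in spline regression. The closest nonlinear results concern shape constraints. Shen and Wang (2011) treated monotone P-splines with equally spaced knots by diagonal dominance. Lebair and Shen (2015, 2018) treated sign constraints on the differences of highest order. There an active constraint deletes a knot, so Shadrin's theorem applies to the resulting space.

That reduction is unavailable for first differences. After a single fusion the space no longer contains the function $t$, so it is not a spline space with fewer knots. With covariates there is a second difficulty: each slope has its own fusion pattern, and the design couples the patterns.

We address both difficulties. Theorem 1 proves stability for one curve on arbitrary knots. Its proof writes a test spline as the expected parity of a random point configuration, and uses a determinantal inequality to show that fusion can only improve that spline's relevant inner products. Theorem 2 proves stability for a fixed number of curves. Theorem 3 shows that the constant must deteriorate exponentially in that number.

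Section 2 defines the estimator and Section 3 reduces the question to linear projectors. Section 4 states the results, Section 5 gives an exact illustration, and Section 6 concludes. The remaining proofs are in the Appendix.

## 2 Methodology

### 2.1 The Time-Varying Coefficient Model

Consider $n$ subjects with $s$ baseline covariates,
$$y_i(t)=\alpha(t)+x_i^\top\beta(t)+\epsilon_i(t),$$
observed at common times $t_1,\dots,t_T\in[0,1]$. Let $N=nT$ and let $\mu$ be the empirical measure of the times. The theorems also allow other probability measures $\mu$, such as Lebesgue measure for fully observed curves. Put $z_i=(1,x_i^\top)^\top\in\mathbb R^q$, where $q=s+1$, and
$$\Sigma=\frac1n\sum_i z_iz_i^\top,\qquad Y(t)=\Sigma^{-1}\frac1n\sum_i z_iy_i(t).$$
Thus $Y(t)$ is the cross-sectional least squares estimate at time $t$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm.

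### 2.2 Basis Expansion

Let $\phi_1,\dots,\phi_M$ be the B-splines of order $r\ge2$, normalized to sum to one, with knots
$$0=\tau_1=\dots=\tau_r<\tau_{r+1}<\dots<\tau_M<\tau_{M+1}=\dots=\tau_{M+r}=1.$$
Cubic splines have $r=4$. Set $G_{lm}=\int\phi_l\phi_m\,d\mu$ and $\nu_m=\int\phi_m\,d\mu=\sum_lG_{lm}$. Their Lebesgue counterparts are $G^0$ and $\nu^0_m=(\tau_{m+r}-\tau_m)/r$. Throughout, $G$ and $\Sigma$ are positive definite. For $\theta\in(\mathbb R^q)^M$, write $f_\theta=\sum_m\theta_m\phi_m$ and $\Delta\theta_m=\theta_{m+1}-\theta_m$.

### 2.3 The Penalized Objective

Let $\hat\theta$ minimize
$$\frac12\int (Y-f_\theta)^\top\Sigma\,(Y-f_\theta)\,d\mu+\sum_{m=1}^{M-1}\sum_{j=1}^q p_{mj}(\Delta\theta_{mj}),\tag{1}$$
where each $p_{mj}:\mathbb R\to(-\infty,\infty]$ is proper, closed and convex. The fit is $\hat f[Y]=f_{\hat\theta}$.

For $p_{mj}(u)=w_{mj}|u|$, this is the AJL refinement objective for one outcome, up to a constant (Chen and Ran, 2026, Appendix B). That objective separates over outcomes. If the covariates are centered, the intercept decouples from the slopes. The intercept estimate at *every* AJL stage is then the case $q=1$ of (1), whatever the group penalty and the number of covariates. Other choices of $p_{mj}$ give first-order P-splines and splines with monotone coefficients.

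Let $\bar Y_m=\nu_m^{-1}\int Y\phi_m\,d\mu$. We call the fit **$\Lambda$-stable** if, for all bounded $Y$ and $Y'$,
$$\sup_t\big|\hat f[Y](t)-\hat f[Y'](t)\big|\le\Lambda\max_m|\bar Y_m-\bar Y'_m|,\tag{2}$$
$$\big\|\hat f[Y]-\hat f[Y']\big\|_{L^p(\mu)}\le\Lambda\|Y-Y'\|_{L^p(\mu)},\qquad 1\le p\le\infty.\tag{3}$$

## 3 The Solution Map

A *fusion pattern* is a set $S$ of pairs $(m,j)$ at which changes are allowed. Let
$$V_S=\{\theta:\Delta\theta_{mj}=0\text{ for all }(m,j)\notin S\}.$$
Put $H=G\otimes\Sigma$ and $b(Y)_m=\nu_m\Sigma\bar Y_m$. If the columns of $J$ form a basis of $V_S$, define $R_S=J(J^\top HJ)^{-1}J^\top$. Then $P_SY=f_{R_Sb(Y)}$ is the least squares fit with pattern $S$. Viewing $R_S$ as a matrix of $q\times q$ blocks, set
$$\Lambda=\|\Sigma\|\,\max_S\max_l\sum_m\|(R_S)_{lm}\|\,\nu_m.\tag{4}$$

**Proposition 1 (Reduction to Fusion Patterns).** *For all penalties in (1), the fit is $\Lambda$-stable with $\Lambda$ given by (4). If $p_{mj}(u)=w_{mj}|u|$ with $0<w_{mj}<\infty$, its Lipschitz constant on $L^\infty(\mu)$ equals $\max_S\|P_S\|_{L^\infty\to L^\infty}$, whatever the weights.*

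*Proof.* Let $\delta$ be the difference of the minimizers for $Y$ and $Y'$, and let $e=b(Y-Y')$. The optimality conditions and monotonicity of subdifferentials give
$$H\delta+\Delta^\top u=e,\qquad u_{mj}\,\Delta\delta_{mj}\ge0.$$
Put $\lambda_{mj}=u_{mj}/\Delta\delta_{mj}$, with $\lambda_{mj}=\infty$ when the denominator vanishes. Then $\delta$ minimizes
$$\tfrac12\delta^\top H\delta-e^\top\delta+\tfrac12\sum\lambda_{mj}(\Delta\delta_{mj})^2,$$
where an infinite weight is a constraint. Write the minimizer as $R(\lambda)e$. By the Sherman–Morrison formula, as one $\lambda_{mj}$ runs from $0$ to $\infty$, the matrix $R(\lambda)$ traverses the segment between its two end values. Treating the coordinates in turn shows that $R(\lambda)$ is a convex combination of the $R_S$. This proves (2).

The kernel of $P_S$ is $\sum_{l,m}\phi_l(t)(R_S)_{lm}\Sigma\,\phi_m(t')$. Since $R_S$ is symmetric, the norm of this kernel has $\mu$-integral at most $\Lambda$ in either variable. Schur's test gives (3).

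For the last claim, the convex combination gives the upper bound. Given $S$, choose $\theta\in V_S$ with nonzero differences on $S$. Put $u_{mj}=w_{mj}\operatorname{sgn}\Delta\theta_{mj}$ on $S$ and $u_{mj}=0$ elsewhere, and choose a spline $Y$ with $b(Y)=H\theta+\Delta^\top u$. Then $\theta$ is optimal, and the dual constraints outside $S$ are strict. Hence $\hat f[Y+Y']=\hat f[Y]+P_SY'$ for all sufficiently small $Y'$. ∎

## 4 Theoretical Analysis

### 4.1 Assumptions

**Assumption 1 (Locally Uniform Design).** *There are numbers $\rho_m>0$ such that*
$$\sum_l|G_{ml}-\rho_mG^0_{ml}|\le\eta_r\rho_m\nu^0_m\quad\text{for all }m,$$
*where $\eta_r>0$ is a constant, fixed in the proof of Theorem 1, that depends only on $r$.*

Lebesgue measure satisfies this assumption for every knot sequence. For equally spaced visits, $|G_{ml}-G^0_{ml}|\le4/T$, since $\phi_l\phi_m$ has variation at most four. The assumption then holds once $T\min_m\nu^0_m$ exceeds a constant depending on $r$. No mesh ratio is involved.

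**Assumption 2 (Design Regularity).** *The eigenvalues of $MG$ lie in $[1/A,A]$, and the condition number of $\Sigma$ is at most $\kappa$.*

The condition on $G$ is the usual one for quasi-uniform knots.

### 4.2 Non-Asymptotic Analysis

For $q=1$, a pattern is a subset of $\{1,\dots,M-1\}$. It cuts the basis into consecutive blocks, and $P_S$ projects onto the span of the block sums. The following lemma is the central step.

**Lemma 1 (Test Spline).** *There is $c_r\in(0,1]$, depending only on $r$, with the following property. For all knots and every pattern $S$, there is a spline $\psi_S=f_a$ with $a\in V_S$ and $\sup|\psi_S|\le1$ such that, for every $m$,*
$$(-1)^{\#\{l\in S:\,l\ge m\}}\int_0^1\psi_S\phi_m\ \ge\ \Big|\int_0^1\psi\phi_m\Big|\ \ge\ c_r\nu_m^0.\tag{5}$$
*Here $\psi=\psi_{\{1,\dots,M-1\}}$ is the test spline with no fusion.*

**Theorem 1 (Knot-Independent Stability).** *Let $q=1$ and let Assumption 1 hold. Then $\Lambda\le\Lambda_r$ for a constant depending only on $r$. In particular, for Lebesgue measure the orthogonal projectors onto spans of block sums of B-splines are bounded on $L^\infty$ independently of the knots and the blocks.*

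**Remark 1 (Relation to Shadrin's Proof).** Blocks of size one give Shadrin's theorem, and his lower bound shows that $\Lambda_r\ge2r-1$. The use of a test vector and total positivity goes back to de Boor (see de Boor, 1981). The unfused spline $\psi$ and the conserved quantity behind the second inequality in (5) are Shadrin's. The additions here are the first inequality in (5) and a parity formula for $\psi_S$. That formula makes the upper bound on the test spline immediate, whereas this bound is the long part of Shadrin's argument.

We next allow each coefficient curve its own changepoints.

**Theorem 2 (Stability of the Refined Estimator).** *Under Assumption 2, $\Lambda\le C(r,A,\kappa,q)$, independently of $M$.*

Under the same assumption, nonexpansiveness in $L^2$ bounds the supremum norm Lipschitz constant by $\sqrt{A\kappa M}$ for every $q$. Some power of $M$ is unavoidable when $q$ grows.

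**Theorem 3 (Interference Between Fusion Patterns).** *Let the knots be equally spaced and let $\mu$ be Lebesgue measure. For every $r\ge2$ and $\kappa>1$ there is $c>0$ such that the following holds. For all $q\ge1$ and $M\ge r$, there is a matrix $\Sigma$ with condition number at most $\kappa$ for which the fused lasso fit, with any positive finite weights, has Lipschitz constant on $L^\infty$ at least*
$$c\,\min(e^q,M)^c.$$
*The bound is witnessed by a pattern with at most two changepoints per curve.*

**Remark 2 (The Role of Correlation).** If $\Sigma$ is diagonal, the curves decouple and Theorem 1 applies to each, however many there are. Theorem 3 shows that no bound $\kappa>1$ on the condition number can replace exact orthogonality.

### 4.3 Bias, Outliers and Noise

Write $f^*=(\alpha,\beta^\top)^\top$ and $Y=f^*+e$. Let $\mu$ be the empirical measure of the visits.

**Corollary 1 (Perturbation Bounds).** *The following hold simultaneously for all penalties in (1), with $\Lambda$ bounded as in Theorem 1 or 2.*

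1. **Approximation bias.** *For every spline $f_\theta$,*
$$\sup\big|\hat f[f^*+e]-\hat f[f_\theta+e]\big|\le\Lambda\sup|f^*-f_\theta|.$$
*Also, $\sup|P_Sf^*-f^*|\le(1+\Lambda)\inf_{\theta\in V_S}\sup|f^*-f_\theta|$ for every $S$.*

2. **Outliers.** *Adding $o_{il}$ to each response $y_i(t_l)$ changes the fit by at most $\Lambda N^{-1}\sum_{i,l}|\Sigma^{-1}z_i|\,|o_{il}|$ in $L^1(\mu)$.*

3. **Noise.** *Suppose that, given the covariates, the vectors $\epsilon_i\in\mathbb R^T$ are independent and satisfy $\mathbb E\exp(u^\top\epsilon_i)\le\exp(\sigma^2|u|^2/2)$ for all $u$. With probability at least $1-\delta$,*
$$\sup\big|\hat f[Y]-\hat f[f^*]\big|\le\Lambda\sigma\sqrt{\frac{2\operatorname{tr}(\Sigma^{-1})\log(2qM/\delta)}{N\min_m\nu_m}}.$$

**Remark 3 (Undersmoothing and Adaptive Weights).** An approximation error of order $M^{-d}$ moves the fit by $O(M^{-d})$, whether or not the changepoints are correctly selected. Since the bounds are simultaneous in the penalties, the weights may be chosen from the data. The two fits being compared must use the same weights and covariates. We do not bound the effect of recomputing the weights or repeating the screening.

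## 5 Numerical Illustration

Lemma 1 can be checked by hand for the cubic Bernstein basis, $r=M=4$. Formula (8) below gives these exact values.

| $S$ | Coefficients of $\psi_S$ | $\int\psi_S\phi_m/\nu^0_m$, $m=1,\dots,4$ |
|---|---|---|
| $\{1,2,3\}$ | $-1,\ 3,\ -3,\ 1$ | $-1/35,\ 3/35,\ -3/35,\ 1/35$ |
| $\{1,2\}$ | $1,\ -7/3,\ 1,\ 1$ | $1/21,\ -1/7,\ 1/7,\ 13/21$ |
| $\{1,3\}$ | $1,\ -11/9,\ -11/9,\ 1$ | $1/9,\ -1/3,\ -1/3,\ 1/9$ |
| $\{2\}$ | $-1,\ -1,\ 1,\ 1$ | $-5/7,\ -9/35,\ 9/35,\ 5/7$ |

In the last column, signs are constant within blocks and alternate between them. Each magnitude is at least the corresponding magnitude in the unfused first row.

## 6 Conclusion

Fusing adjacent B-spline coefficients preserves the knot-independent stability of least squares splines. For a fixed number of correlated curves, stability persists on quasi-uniform knots. It can fail once the number of curves grows, so an eigenvalue condition on the retained covariates does not by itself justify pointwise bias arguments. We have not determined the best constant in Theorem 1, the exact growth in $q$, or whether Theorem 2 extends to arbitrary knots.

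## Appendix A: Proof of Theoretical Results

A matrix is *totally nonnegative* (TN) if all its minors are nonnegative. An ordered list of functions $(f_a)$ is TN if $[f_a(t_i)]$ is TN for almost all increasing tuples $(t_i)$. For a list $\mathcal A$ of $k$ integrable functions, put
$$Z(\mathcal A)=\int_{0<t_1<\dots<t_k<1}\det[f_a(t_i)]\,dt,\qquad Z(\emptyset)=1.$$
Besides the standard differentiation and divided difference formulas for B-splines, we use these classical facts.

- **(F1)** The B-splines of any knot sequence form a TN list (Karlin, 1968).
- **(F2)** There is $D_r\ge1$, depending only on $r$, with $\max|a_m|\le D_r\sup|\sum a_m\phi_m|$ (de Boor, 2001).
- **(F3)** After one knot is inserted, the old $l$th B-spline is a nonnegative combination of the new $l$th and $(l+1)$st B-splines (Boehm, 1980).
- **(F4)** Let $\Omega_{ab}=\iint\operatorname{sgn}(t'-t)f_a(t)f_b(t')\,dt\,dt'$ and $v_a=\int f_a$. Then $Z(\mathcal A)$ is the Pfaffian of $\Omega$ for even $k$, and of $\Omega^+=\begin{pmatrix}\Omega&v\\-v^\top&0\end{pmatrix}$ for odd $k$ (de Bruijn, 1955).
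- **(F5)** The principal minors of a TN matrix $U$ satisfy Koteljanskii's inequality $\det U_{\mathcal A\cup\mathcal B}\det U_{\mathcal A\cap\mathcal B}\le\det U_{\mathcal A}\det U_{\mathcal B}$ (Fallat and Johnson, 2011).

For $1\le m<M$, let $F_m=\sum_{l>m}\phi_l$ and $g_m=F_m'$. Then $F_m(0)=0$, and $g_m$ is the B-spline of order $r-1$ with knots $\tau_{m+1},\dots,\tau_{m+r}$ and integral one. For $q=1$, the range of $P_S$ is spanned by $1$ and the $F_m$ with $m\in S$.

### Preliminary Results: Total Positivity

**Lemma 2 (Interleaving).** *For each $m$, the list $(g_1,\dots,g_{m-1},\phi_m,g_m,\dots,g_{M-1})$ is TN.*

*Proof.* Let $\mathcal T=(\tau_{m+1},\dots,\tau_{m+r-1})$ and $\omega(x)=\prod_{\tau\in\mathcal T}(x-\tau)$. For $x\in(\tau_m,\tau_{m+r})$ not a knot, let
$$h_x(t)=(r-1)\,[\mathcal T,x](\cdot-t)_+^{r-2}$$
be the B-spline of order $r-1$ with knots $\mathcal T,x$ and integral one.

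Insert $x$ into the knot sequence of the $g_l$, giving B-splines $\tilde g_1,\dots,\tilde g_M$. Then $h_x=\tilde g_m$. By (F3) and multilinearity, every minor of
$$(g_1,\dots,g_{m-1},h_x,g_m,\dots,g_{M-1})$$
is a nonnegative combination of determinants of the $\tilde g_l$ with weakly increasing indices. This list is therefore TN by (F1). It remains to show that $\phi_m$ is a nonnegative mixture of the $h_x$.

Fix $t\in(0,1)$ not a knot. Subtract from $(x-t)_+^{r-2}$ its Hermite interpolant at $\mathcal T$, of degree at most $r-2$. The remainder is $e(x)=\omega(x)h_x(t)/(r-1)$, and $e^{(r-1)}=(r-2)!\,\delta_t$.

Integrate $\int_0^1\phi_m^{(r-1)}e$ by parts $r-1$ times. The boundary terms are $\pm\phi_m^{(r-2-i)}e^{(i)}$ for $0\le i\le r-2$. If an endpoint occurs $j\ge0$ times in $\mathcal T$, then $e^{(i)}$ vanishes there for $i<j$. That endpoint occurs at most $j+1$ times among the knots of $\phi_m$, so $\phi_m^{(r-2-i)}$ vanishes there for $i\ge j$. Hence
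$$\phi_m(t)=\int W(x)h_x(t)\,dx,\qquad W=\frac{(-1)^{r-1}\phi_m^{(r-1)}\,\omega}{(r-1)!}.\tag{6}$$

Finally, apply the B-spline differentiation formula $r-1$ times. On a nonempty interval $(\tau_{m+j},\tau_{m+j+1})$, every resulting term has sign $(-1)^j$, and every denominator is at most $\tau_{m+r}-\tau_m$. Thus
$$(-1)^j\phi_m^{(r-1)}\ge(r-1)!\,(\tau_{m+r}-\tau_m)^{1-r}\tag{7}$$
on that interval. Since $\omega$ has sign $(-1)^{r-1-j}$ there, $W\ge0$. ∎

**Lemma 3 (Ordered Integrals).** *Sublists $\mathcal A,\mathcal B$ of a TN list satisfy*
$$Z(\mathcal A\cup\mathcal B)\,Z(\mathcal A\cap\mathcal B)\le Z(\mathcal A)\,Z(\mathcal B).$$

*Proof.* Let $U_{ab}=2\iint_{t<t'}f_a(t)f_b(t')\,dt\,dt'$. All ordered minors of the kernel $1\{t<t'\}$ are zero or one, so $U$ is TN by the Cauchy–Binet formula. For any sublist $\mathcal A$, in the notation of (F4),
$$\det U_{\mathcal A}=\det(\Omega+vv^\top)=\det\Omega+v^\top\operatorname{adj}(\Omega)\,v=\det\Omega+\det\Omega^+.$$
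One of the last two matrices is skew-symmetric of odd order. The other has determinant $Z(\mathcal A)^2$ by (F4). Apply (F5) and take square roots. ∎

### Proof of Lemma 1 (Test Spline)

**1. The parity formula.** Let $S=\{m_1<\dots<m_k\}$, and write $Z(S)$ for $Z(g_{m_1},\dots,g_{m_k})$. It is positive by (F1) and linear independence. Define
$$\psi_S(t)=\frac1{Z(S)}\int_{y_1<\dots<y_k}\det[g_{m_i}(y_j)]\prod_{j=1}^k\operatorname{sgn}(t-y_j)\,dy.$$
This is the expectation of a sign under a probability density, so $|\psi_S|\le1$.

Almost everywhere on the domain of integration,
$$\prod_j\operatorname{sgn}(t-y_j)=(-1)^k+2\sum_j(-1)^{k-j}1\{y_j<t\}.$$
In the $j$th term, move the column of $y_j$ to the last position, which absorbs the sign. After summing over $j$, that variable ranges freely over $(0,t)$ while the others remain ordered. Expanding along the last column gives
$$\psi_S=(-1)^k+2\sum_{i=1}^k(-1)^{k-i}\frac{Z(S\setminus\{m_i\})}{Z(S)}F_{m_i}.\tag{8}$$
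So $\psi_S$ has coefficients in $V_S$, and $\psi_S(0)=(-1)^k$.

For any integrable $f$, expansion along the row of $f$ gives
$$Z(g_{m_1},\dots,g_{m_k},f)=Z(S)\int_0^1\psi_Sf.\tag{9}$$
Indeed, the cofactor sign at a point is $-1$ raised to the number of points to its right.

**2. Fusion increases the inner products.** Let $S+\phi_m$ denote the sublist in Lemma 2 consisting of $\phi_m$ and the $g_l$ with $l\in S$. Let $S_0=\{1,\dots,M-1\}$. Moving $\phi_m$ into position in (9) and applying Lemma 3 to $S+\phi_m$ and $S_0$, we obtain
$$(-1)^{\#\{l\in S:\,l\ge m\}}\int\psi_S\phi_m=\frac{Z(S+\phi_m)}{Z(S)}\ge\frac{Z(S_0+\phi_m)}{Z(S_0)}=\Big|\int\psi\phi_m\Big|.$$

**3. The unfused lower bound.** This step follows Shadrin (2001). By (9), $\psi$ is orthogonal to every $g_l$, hence to all splines of order $r-1$ on these knots. Therefore
$$\Psi(x)=\frac1{(r-2)!}\int_0^x(x-t)^{r-2}\psi(t)\,dt$$
vanishes at each interior knot and has zeros of multiplicity at least $r-1$ at $0$ and $1$. Since $\Psi^{(r-1)}=\psi$,
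$$\int\psi h_x=(r-1)!\,[\mathcal T,x]\Psi=(r-1)!\,\Psi(x)/\omega(x).$$
By (9) and the proof of Lemma 2, this quantity does not change sign as $x$ varies over $(\tau_m,\tau_{m+r})$. Thus (6) gives
$$\Big|\int\psi\phi_m\Big|=\int\big|\phi_m^{(r-1)}\Psi\big|.\tag{10}$$

Consider
$$\mathcal H(\Psi)=\sum_{i=0}^{2r-2}(-1)^{r-1-i}\Psi^{(i)}\Psi^{(2r-2-i)}.$$
Between knots its derivative telescopes to $\pm2\Psi\Psi^{(2r-1)}=0$. At a knot, the only discontinuous factor is $\Psi^{(2r-2)}$, which is multiplied by $\Psi=0$. So $\mathcal H(\Psi)$ is constant, and its value at $0$ is $\psi(0)^2=1$.

On polynomials of degree at most $2r-2$, $\mathcal H$ is a quadratic form. By equivalence of norms, $\mathcal H(p)=1$ implies $\int_0^1|p|\ge c'_r>0$. On a knot interval $[\tau,\tau+h]$, apply this to $p(u)=h^{1-r}\Psi(\tau+hu)$ to get $\int_\tau^{\tau+h}|\Psi|\ge c'_rh^r$.

The support of $\phi_m$ has length $r\nu^0_m$ and contains a knot interval with $h\ge\nu_m^0$. By (7) and (10),
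$$\Big|\int\psi\phi_m\Big|\ge(r-1)!\,r^{1-r}c'_r\,\nu_m^0.\qquad∎$$

### Proof of Theorem 1 (Knot-Independent Stability)

Set $\eta_r=c_r/(2D_r)\le1/2$. Fix $S$ and let $a$ be the coefficient vector of $\psi_S$, so that $\max|a_m|\le D_r$ by (F2). Assumption 1 gives $\nu_m\le\frac32\rho_m\nu_m^0$. Together with (5), it also gives
$$(-1)^{\#\{l\in S:\,l\ge m\}}(Ga)_m\ge(c_r-\eta_rD_r)\rho_m\nu^0_m\ge\frac{c_r}3\nu_m.\tag{11}$$

Let $I_1,\dots,I_{k+1}$ be the blocks, and let $J$ have their indicators as columns. Write $a=Ja'$ and $\Gamma=J^\top GJ$. The block sums form a TN list by (F1) and multilinearity, and by continuity their minors are nonnegative at all increasing tuples. Their Gram matrix $\Gamma$ is therefore TN by Cauchy–Binet. Cramer's rule gives $(-1)^{i+j}(\Gamma^{-1})_{ij}\ge0$.

Summing (11) over blocks shows that the entries of $\Gamma a'$ alternate in sign, with $|(\Gamma a')_j|\ge\frac{c_r}3\sum_{m\in I_j}\nu_m$. There is thus no cancellation in $a'=\Gamma^{-1}(\Gamma a')$. For $l\in I_i$,
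$$D_r\ge|a'_i|\ge\frac{c_r}3\sum_j|(\Gamma^{-1})_{ij}|\sum_{m\in I_j}\nu_m=\frac{c_r}3\sum_m|(R_S)_{lm}|\,\nu_m.$$
Hence $\Lambda\le3D_r/c_r$. ∎

### Proof of Theorem 2 (Stability of the Refined Estimator)

Expression (4) is unchanged when $\mu$ or $\Sigma$ is rescaled. We may therefore assume that $G$ has spectrum in $[1/A,A]$ and $\Sigma$ has spectrum in $[1/\kappa,1]$. Then $1/A\le\nu_m\le(2r-1)A$. Constants $C$ depend only on $r,A,\kappa,q$.

In this proof $|x|=(x^\top\Sigma x)^{1/2}$. For $I\subseteq\{1,\dots,q\}$, let $\Pi_I$ be the $\Sigma$-orthogonal projector onto $\{x:(\Sigma x)_j=0\text{ for }j\in I\}$. Its kernel is spanned by the coordinate vectors $e_j$ with $j\in I$.

**1. A norm adapted to the projectors.** We construct a norm $\mathcal N$ and a constant $L=L(q,\kappa)$ with
$$|x|\le\mathcal N(x)\le L|x|,\qquad \mathcal N(x)\ge\mathcal N(\Pi_Ix)+|x-\Pi_Ix|\quad\text{for all }I.\tag{12}$$
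Such norms and the underlying path bounds are known (Meshulam, 1996; Vladimirov et al., 2000; Güntürk and Thao, 2019). We include the argument to obtain uniformity in $\Sigma$.

Consider a finite path $x_i=\Pi_{I_i}x_{i-1}$, $1\le i\le k$, and suppose $I=\bigcup I_i$ has at most $p$ elements. We claim that its length satisfies
$$\sum_i|x_i-x_{i-1}|\le C_p\,(|x_0|^2-|x_k|^2)^{1/2}.$$
The case $p=0$ is trivial, and we use induction. Subtracting the invariant component $\Pi_Ix_0$ changes neither side, so assume the path lies in $\ker\Pi_I$.

Cut the path into successive minimal segments whose index sets cover $I$, followed by a remainder whose sets do not. Suppose a covering segment has length $\ell$, starts at $x$ with norm $a$, and ends with norm $a'$. Induction for all but its last step, and Pythagoras for that step, give $\ell^2\le(C_{p-1}+1)^2(a^2-a'^2)$. For each $j\in I$, the segment visits a point $x'$ with $(\Sigma x')_j=0$, so $|(\Sigma x)_j|\le\ell$. Hence
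$$a^2=(\Sigma x)_I^\top\Sigma_{II}^{-1}(\Sigma x)_I\le\kappa q\,\ell^2.$$
Together these bounds yield $\ell\le2\sqrt{\kappa q}\,(C_{p-1}+1)^2(a-a')$. Sum over the segments, use $|x_0|-|x_k|\le(|x_0|^2-|x_k|^2)^{1/2}$, and apply induction to the remainder. This proves the claim.

Now let $\mathcal N(x)$ be the supremum, over finite paths from $x$, of the length plus the norm of the endpoint. It is a supremum of seminorms, and it satisfies (12) with $L=C_q+1$.

**2. A diagonal Gram matrix.** Fix $S$. Let $\tilde H=\operatorname{diag}(\nu)\otimes\Sigma$, and define $\tilde R$ as $R_S$ with $\tilde H$ in place of $H$. Given $y\in(\mathbb R^q)^M$, let $\theta=\tilde R\tilde Hy$ be its $\tilde H$-orthogonal projection onto $V_S$. Put
$$v=\theta-y,\qquad X_m=\sum_{l\le m}\nu_lv_l,\qquad u_m=\frac{\mathcal N(X_m)-\mathcal N(X_{m-1})}{\nu_m}.$$
Orthogonality to constant sequences gives $X_M=X_0=0$. Consequently $u_1\ge|v_1|$ and $-u_M\ge|v_M|$.

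Fix $m<M$ and let $\Pi=\Pi_{\{j:(m,j)\in S\}}$. Then $\Pi\Delta\theta_m=0$. Orthogonality to the step sequences in $V_S$ gives $\Pi X_m=X_m$. Let the linear functional $\xi$ be a subgradient of $\mathcal N$ at $X_m$. Applying (12) at $X_{m+1}$ and $X_{m-1}$ gives
$$u_{m+1}\ge\xi(\Pi v_{m+1})+|v_{m+1}-\Pi v_{m+1}|,\qquad -u_m\ge-\xi(\Pi v_m)+|v_m-\Pi v_m|.$$
Add these, using $|\xi(x)|\le L|x|$ and $\Pi\Delta v_m=-\Pi\Delta y_m$, to obtain
$$|\Delta v_m|\le(L+1)|\Delta y_m|+u_{m+1}-u_m.\tag{13}$$
Summation yields
$$|v_1|+\sum_m|\Delta v_m|+|v_M|\le(L+1)\sum_m|\Delta y_m|.\tag{14}$$

Next fix $k$ and put $\omega_m=|\sum_{l\le m}\nu_l-\sum_{l\le k}\nu_l|$. Multiply (13) by $\omega_m$ and sum by parts:
$$\omega_0|v_1|+\sum_m\omega_m|\Delta v_m|+\omega_M|v_M|\le(L+1)\sum_m\omega_m|\Delta y_m|+2\mathcal N(X_k).\tag{15}$$
The left side dominates $\sum_m\nu_m|v_m|$. To see this, telescope $v_m$ from the left for $m\le k$ and from the right for $m>k$.

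Suppose $y$ is supported at $k$, with $|y_k|=1$. For a unit vector $x$, let $v'$ be the residual of the step sequence $y'_l=x1\{l\le k\}$. By (14), $|v'_k|\le L+1$. Self-adjointness of the projection gives
$$x^\top\Sigma X_k=y'^\top\tilde Hv=v'^\top\tilde Hy\le(L+1)\nu_k.$$
So the right sides of (14) and (15) are at most $C$. Since $\theta_m=\nu_k\tilde R_{mk}\Sigma y_k$, letting $y_k$ range over a basis gives
$$\sum_m\|\tilde R_{mk}\|+\sum_m(1+|m-k|)\,\|(\Delta\tilde R)_{mk}\|\le C.\tag{16}$$
As $\tilde R$ is symmetric, it is also bounded on $\ell^\infty$.

**3. Restoring the B-spline overlap.** For scalar sequences,
$$a^\top(\operatorname{diag}\nu-G)a=\sum_{l<m}G_{lm}(a_m-a_l)^2.$$
Thus $\tilde H-H=\Delta^\top E\Delta$, where $E$ has bounded blocks and block bandwidth less than $r$. With $R=R_S$, the resolvent identity reads
$$R-\tilde R=\tilde R\Delta^\top E\Delta R=R\Delta^\top E\Delta\tilde R.\tag{17}$$
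Let $B=\mathrm{Id}-\Delta\tilde R\Delta^\top E$. By (17), $B^{-1}=\mathrm{Id}+\Delta R\Delta^\top E$. Since $\|R\|\le\|H^{-1}\|\le A\kappa$, we have $\|B^{-1}\|\le C$. By (16) and the symmetry of $\Delta\tilde R\Delta^\top$, all row and column sums of $|m-l|\,\|B_{ml}\|$ are at most $C$.

We pass to $\ell^\infty$ by a standard cutoff argument (compare Shin and Sun, 2009). Let a sequence $d$ attain its largest norm at $k$. For an integer $w\ge1$, put $\chi_m=(1-|m-k|/w)_+$ and $e=B(\chi d)-\chi Bd$, so that
$$e_m=\sum_lB_{ml}(\chi_l-\chi_m)d_l.$$
Then $\|e\|_\infty\le C\|d\|_\infty/w$. Each nonzero term has $l$ or $m$ in a set of fewer than $2w$ indices, so $\|e\|_1\le C\|d\|_\infty$. Using $\|e\|_2^2\le\|e\|_1\|e\|_\infty$, we find
$$\|d\|_\infty\le\|\chi d\|_2\le C\sqrt w\,\|Bd\|_\infty+Cw^{-1/2}\|d\|_\infty.$$
A sufficiently large fixed $w$ gives $\|d\|_\infty\le C\|Bd\|_\infty$.

Finally, let $\theta=Rb$ and $d=\Delta\theta$. By (17), $Bd=\Delta\tilde Rb$ and $\theta=\tilde R(b+\Delta^\top Ed)$. Hence $\|\theta\|_\infty\le C\|b\|_\infty$, uniformly in $S$ and $M$. This bounds (4). ∎

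### Proof of Theorem 3 (Interference Between Fusion Patterns)

Constants depend only on $r$ and $\kappa$. Let $h=1/(M-r+1)$ be the knot spacing. We find $\gamma\in(0,1)$ such that, for all large $q$ and all $h\le\gamma^{2q}$, some $P_S$ has norm at least $e^{cq}$ on $L^\infty$.

This suffices by Proposition 1. For general $q$ and $M$, use only $\min\{q,\lfloor\log h/(2\log\gamma)\rfloor\}$ coordinates and pad $\Sigma$ with a suitable multiple of the identity. Bounded values of $\min(e^q,M)$ are covered by $\|P_S\|\ge1$.

**1. The design.** Put $\delta=(\kappa-1)/(\kappa+1)$. For an integer $L$, let $\varrho_i$ be the Fourier coefficients of the even function $1-\delta\sin((L-\frac12)|x|)$ on $[-\pi,\pi]$. The $q\times q$ matrix $\Sigma=(\varrho_{i-j})$ has spectrum in $[1-\delta,1+\delta]$, so its condition number is at most $\kappa$. Dividing by $\varrho_0$ makes it the second-moment matrix of a design with intercept and does not change any $P_S$.

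The Dirichlet kernel formula gives
$$2\sum_{i=0}^{L-1}\varrho_i=\varrho_0+1-\frac\delta\pi\int_0^\pi\frac{\sin^2((L-\frac12)x)}{\sin(x/2)}\,dx.$$
The integral diverges as $L\to\infty$. Fix $L$ so that the sum is negative. The polynomial $\sum_{i=0}^{L-1}\varrho_iz^i$ is then positive at some $z_1$ and negative at some $z_2$, with $0<z_1<z_2<1$.

Let $I_j=(\frac12+\gamma^{j+L},\frac12+\gamma^j)$. The ratio of lengths $o_i=|I_{j-i}\cap I_j|/|I_j|$ does not depend on $j$ and vanishes for $|i|\ge L$. As $\gamma\to0$, it tends to one for $0\le i<L$ and to zero for $i<0$. We can thus fix $\gamma\le z_1^2/4$ and $z\in(z_1,z_2)$ with
$$\sum_{|i|<L}\varrho_io_iz^i=0.\tag{18}$$
Put $\zeta=\sqrt\gamma/z\le1/2$.

**2. Step functions.** Let $\mathcal U$ consist of the $\mathbb R^q$-valued functions whose $j$th coordinate is constant on $I_j$ and on each of its two complementary intervals in $[0,1]$. Let $P$ be the orthogonal projector onto $\mathcal U$ for the inner product $\int f^\top\Sigma f'$.

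Define $f\in\mathcal U$ by $f_j=z^{-j}1_{I_j}$. Obtain $u\in\mathcal U$ by averaging $(\Sigma f)_j$ over each of the three intervals of coordinate $j$. The normal equations give $P(\Sigma^{-1}u)=f$. On $I_j$,
$$u_j=z^{-j}\sum_{i:\,1\le j-i\le q}\varrho_io_iz^i.$$
This is $O(z^{-j})$ for all $j$, and it vanishes for $L\le j\le q-L+1$ by (18). The two outer intervals have length at least $1/4$, so on them $|u_j|\le C\sum_{i\ge1}(\gamma/z)^i\le C$.

For each $j>q-L+1$, replace the value of $u_j$ on $I_j$ by zero. Call the result $u'$ and set $Y=\Sigma^{-1}u'$. Then
$$\|Y\|_\infty\le C\sqrt q,\qquad\|PY-f\|_2\le C\|u-u'\|_2\le C\zeta^q.\tag{19}$$

**3. Fused splines.** For each endpoint $a$ of $I_j$, choose $m$ with $a\in[\tau_{m+1},\tau_{m+r}]$ and put $(m,j)$ in $S$. For large $q$ and $h\le\gamma^{2q}$, the two choices are distinct. The function $F_m$ takes values in $[0,1]$ and equals $1\{t>a\}$ outside an interval of length at most $rh$. Replacing each step by its $F_m$ defines a linear bijection $v\mapsto\tilde v$ from $\mathcal U$ onto the range of $P_S$. Every interval has length at least $c\gamma^q$, so
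$$\|v-\tilde v\|_2^2\le Ch\gamma^{-q}\|v\|_2^2\le C\gamma^q\|v\|_2^2.$$
Each unit vector in either space is therefore within $C\gamma^{q/2}$ of the other space, and $\|P-P_S\|_{L^2\to L^2}\le C\gamma^{q/2}$. With (19), this gives $\|P_SY-f\|_2\le C\zeta^q$.

Take $j=\lfloor q/2\rfloor$. The root mean square of $(P_SY-f)_j$ on $I_j$ is at most
$$C\zeta^q\gamma^{-j/2}=C\zeta^{q-j}z^{-j}\le\tfrac12z^{-j}$$
for large $q$. Since $f_j=z^{-j}$ on $I_j$,
$$\frac{\|P_SY\|_\infty}{\|Y\|_\infty}\ge\frac{z^{-\lfloor q/2\rfloor}}{C\sqrt q},$$
which is at least $e^{cq}$ for large $q$. ∎

### Proof of Corollary 1 (Perturbation Bounds)

Part 1 follows from (2), together with $P_Sf_\theta=f_\theta$ for $\theta\in V_S$. Part 2 follows from (3) with $p=1$ and the definition of $Y$.

For part 3, the $j$th coordinate of $\bar e_m$ is a linear form in the errors with coefficients $(\Sigma^{-1}z_i)_j\phi_m(t_l)/(N\nu_m)$. Since $\phi_m^2\le\phi_m$, their squares sum to at most $(\Sigma^{-1})_{jj}/(N\nu_m)$. Apply the sub-Gaussian tail bound, a union bound over the $qM$ coordinates, and (2). The resulting event does not depend on the penalties. ∎
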